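\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathrm E}
\newcommand{\jam}{\mathrm{jam}}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Price of Localized Ramp Metering on Highways with Markovian Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the worst-case throughput loss when each on-ramp of a highway responds only to capacity perturbations within $R$ cells. We consider the cell transmission model with Markovian capacities, spillback and a meter at every entrance. We assume that 1) cell parameters, including capacities, are bounded above and away from zero, 2) off-ramps thin out traffic at a geometric rate, and 3) capacity modes are observed and evolve independently given a common environment. If any causal, fully coordinated policy stabilizes a demand, then a policy of radius $R$ stabilizes a fraction $1-C/R$ of it. The constant $C$ depends neither on the length of the highway nor on the switching rates. For fixed $R$ and local chains of bounded size, rates and mixing time, the policy is computable in time linear in the length. A variant that also reads nearby queues needs no knowledge of the demand. An explicit example shows that the order $1/R$ is optimal among policies whose ramp flows depend only on the modes within $R$ cells.
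\end{abstract}

\section{Introduction}

\subsection{Motivation}
Weather, incidents and merging conflicts make highway capacity fluctuate at random. An operator who meters on-ramps against such fluctuations must decide how widely to coordinate the meters. Full coordination is a very large control problem. A highway with 30 two-state bottlenecks already has $2^{30}$ modes, in addition to its densities and queues.

Tang, Jin, Kurzhanskiy and Amin \cite{tang21} studied this issue in the stochastic-switching cell transmission model (SS-CTM). They designed localized, partially coordinated and fully coordinated affine controllers from sufficient stability conditions. In a three-cell example, partial coordination did almost as well as full coordination. They also showed that the three designs agree under conditions that exclude spillback. Their work leaves open how much limited coordination can lose on a long highway, compared with the best possible policy.

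Off-ramps do not settle this question. Suppose that 10\% of the traffic exits at each cell. Only about 4\% of the vehicles travel 30 cells, so distant traffic seems irrelevant. Exits are first-in-first-out, however. When congestion spans those 30 cells, holding back one such vehicle at the downstream end holds back about 24 at the upstream end. The ratios that damp disturbances downstream thus amplify them upstream; compare Daganzo's study of gridlock \cite{daganzo95}.

\subsection{Related work}
Jin and Amin \cite{jin19} introduced the SS-CTM, which builds on \cite{daganzo94}, and gave a necessary condition and a sufficient condition for stability under fixed inflows. The designs in \cite{jin18,tang21} optimize a Lyapunov certificate over a restricted class of controllers. For single-origin networks with observed modes, Tang and Jin \cite{tang20} construct controls that attain the expected min-cut capacity. Ramp metering with random demand and fixed capacities is treated in \cite{kelly10,pooladsanj22}.

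The closest comparisons of distributed and centralized control are deterministic. Schmitt, Ramesh and Lygeros \cite{schmitt17} give conditions under which a distributed meter is optimal, and note that they have no a priori bound when the conditions fail. Jafari and Savla \cite{jafari18} prove optimality of one-hop control for certain costs on networks without merges. Convex formulations \cite{gomes06,como16} require mainline control or ramps that congestion never blocks. In the model of \cite{tang21}, ramps can be blocked. Outside traffic control, localization errors that decay exponentially in $R$ are known for linear-quadratic problems \cite{shin23} and for weakly interacting Markov decision processes \cite{qu20}.

We borrow several ideas. Averaging over shifted partitions is due to Baker \cite{baker94} and to Hochbaum and Maass \cite{hochbaum85}. Graph partitioning was applied to wireless scheduling in \cite{jung07,sarkar08}, where silencing the boundary links decouples the pieces at once. Closing ramps does not decouple a highway, because vehicles and congestion still cross the closed stretch. Our notion of a localized closed loop follows \cite{wang19}, and our demand-free policy is a frame-based form of max-weight scheduling \cite{tassiulas92}. The monotonicity and $\ell_1$ arguments that we use for cell dynamics go back to \cite{gomes08,como15}.

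\subsection{Our contributions}
We address two questions:
\begin{enumerate}
\item[(i)] What fraction of the optimal throughput can be guaranteed when each ramp responds only to perturbations within $R$ cells?
\item[(ii)] Can nearly optimal meters be designed without solving a problem for the whole highway?
\end{enumerate}
Throughout, every entrance is metered, and the modes are observed and evolve independently given a common environment. The cells satisfy Assumptions~\ref{a_fd} and \ref{a_bd} below, which require bounded parameters, positive capacities and a geometric exit rate.

For (i), the worst-case fraction is $1-\Theta(1/R)$, uniformly in the number $K$ of cells (Theorems~\ref{t_main} and \ref{t_lower}). The benchmark is the class of all causal policies. The main step in the guarantee is to show that any metering schedule can make room for through traffic at a bounded total cost in ramp flow, however long the section is. The matching example shows that, close to capacity, ramps must react strongly to a distant perturbation even when half of the traffic exits at every cell.

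For (ii), it suffices to design schedules for isolated windows of at most $R$ cells. This gives a policy that needs no demand information (Theorem~\ref{t_adaptive}). For local chains of bounded size, rates and mixing time, it also gives an approximation scheme with running time linear in $K$ (Theorem~\ref{t_alg}). If speed limits are available and the road starts empty, an explicit demand reduction of order $1/R$ suffices to match the expected queues of any coordinated policy (Theorem~\ref{t_vsl}).

Section~\ref{s_model} presents the model. Sections~\ref{s_local} and \ref{s_lower} give the guarantees and the matching example. Section~\ref{s_end} concludes, and the proofs are in the appendices.

\section{Modeling and formulation}\label{s_model}

\subsection{Stochastic traffic model}
Cell $k=1,\dots,K$ has length $l_k$, free-flow speed $v_k$, wave speed $w_k$ and density $n_k\in[0,n_k^\jam]$. For $k<K$, a fraction $\beta_k\in(0,1]$ of its outflow $f_k$ enters cell $k+1$. We write $\gamma_{j,k}:=\beta_j\cdots\beta_{k-1}$ and $\gamma_{k,k}:=1$. Ramp $k$ has capacity $U_k$, constant demand $\alpha_k$, queue $q_k$ and flow $r_k$. A cell without an on-ramp has $U_k=\alpha_k=q_k=0$. Given the capacity $F_k(t)$, the sending and receiving flows are
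\[
D_k:=\min\{v_kn_k,F_k(t)\},\qquad J_k:=w_k(n_k^\jam-n_k).
\]
The dynamics are
\begin{subequations}
\begin{align}
&0\le r_k\le\min\{U_k,J_k\},\qquad \dot q_k=\alpha_k-r_k,\qquad q_k\ge0,\label{e_q}\\
&f_k=\min\{D_k,(J_{k+1}-r_{k+1})/\beta_k\}\quad(k<K),\qquad f_K=D_K,\label{e_f}\\
&l_k\dot n_k=\beta_{k-1}f_{k-1}+r_k-f_k,\qquad f_0:=0.\label{e_n}
\end{align}
\end{subequations}
A meter with command $\mu_k\in[0,U_k]$ releases $\min\{\mu_k,J_k\}$ if $q_k>0$ and $\min\{\alpha_k,\mu_k,J_k\}$ if $q_k=0$. These are the dynamics of \cite{tang21}, with one difference. There the first buffer represents the omitted upstream highway and has no meter. Here it is an on-ramp like the others.

The \emph{mode} $S=(S_0,S_1,\dots,S_K)$ is an irreducible finite Markov chain whose components jump one at a time. The jump rates of $S_0$ depend only on $S_0$. Those of $S_k$, and the capacity $F_k$, depend only on $(S_0,S_k)$. Thus $S_0$ is a common environment, such as weather, and $S_k$ is the local condition of cell $k$. A single arbitrary chain and independent bottlenecks are both special cases.

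A \emph{window} is an interval $W$ of cells. The process $S_W:=(S_0,(S_k)_{k\in W})$ is again Markov. Let $\tau_R$ be the time needed, for all windows of at most $R$ cells and all initial states, for the law of $S_W$ to come within $1/R$ of stationarity in total variation. For independent local chains with bounded mixing times, $\tau_R=O(\log R)$.

\begin{asm}\label{a_fd}
The largest capacity $F_k^{\max}$ of cell $k$ satisfies $F_k^{\max}\le w_k(n_k^\jam-F_k^{\max}/v_k)$.
\end{asm}
This condition is also imposed in \cite{tang21}. It gives
\begin{equation}\label{e_fd}
v_kn_k\le F_k^{\max}\ \Rightarrow\ J_k\ge F_k^{\max},\qquad\quad
J_k<F_k^{\max}\ \Rightarrow\ D_k=F_k.
\end{equation}

\begin{asm}\label{a_bd}
There are $M\ge2$ and $\theta\in(0,1)$ such that $l_k,v_k,w_k,n_k^\jam,\beta_k$, all capacities and all nonzero $U_k$ lie in $[1/M,M]$, and $\gamma_{j,k}\le M\theta^{2(k-j)}$ for all $j\le k$.
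\end{asm}
This allows cells without off-ramps but excludes complete blockages. The constants $C,C_0,C_1,C_2$ below depend only on $M$ and $\theta$.

\subsection{Problem formulation}
A \emph{policy} chooses ramp flows satisfying \eqref{e_q} as a causal function of $(q(0),n(0))$, the mode history and an independent random seed. This includes all feedback laws on densities and queues. As in \cite{tang21}, a policy \emph{stabilizes} $\alpha$ if
\[
\bar Q:=\limsup_{t\to\infty}\frac1t\int_0^t\sum_{k=1}^K\E[q_k(s)]\,ds
\]
is bounded uniformly over initial conditions. We write $\bar Q_k$ for the same average of $q_k$ alone. Let $\Lambda$ be the set of demands that some policy stabilizes.

A policy is \emph{$R$-localized} if, given $(q(0),n(0))$, each $r_k(t)$ is a function of the seed and the history of $S_{[k-R,k+R]}$ up to time $t$. Let $\Lambda_R$ be the set of demands that such policies stabilize. The \emph{price of localization} is
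\[
\inf\{\varepsilon\ge0:(1-\varepsilon)\Lambda\subseteq\Lambda_R\}.
\]
Localization here is a property of the closed loop. Information relayed from meter to meter counts as coordination, even if the traffic carries it. A density feedback law is therefore generally not $R$-localized. This makes our guarantee stronger and limits the scope of our lower bound.

\section{Localized control design}\label{s_local}

\subsection{Main result}
The design has three steps: 1) choose a schedule for each isolated window, 2) modify it so that adjacent windows do not interfere, and 3) rotate the partition of the highway into windows.

Fix $\tau\ge\tau_R$ and put $T_0:=C_0R+\tau$ and $T:=RT_0$, where $C_0\ge M^2$ is large. Consider a window $W=[a,b]$ with requests $u_k(t)\in[0,U_k]$, reserves $d_k\ge0$ and inflow $e(t)\ge0$. The \emph{run} $(u,d,e)$ is the solution of \eqref{e_f}--\eqref{e_n} on $W$ with
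\[
r_k=\min\{u_k,(J_k-d_k)_+\},\qquad f_b=D_b,
\]
and mainline inflow $\min\{e,J_a-r_a\}$ into cell $a$. A run involves no queues. It solves an equation $\dot n=H(t,n;u,d,e)$ that is Lipschitz in $n$.

A \emph{schedule} for $W$ is a request process $u$ on $[0,T]$, adapted to $S_W$ and a seed, such that the run $(u,0,0)$ from the empty road satisfies $u_k\le J_k$. Any adapted request becomes a schedule when it is replaced by the flows that it releases. The \emph{yield} of a schedule is $y:=T^{-1}\E\int_0^Tu\,dt$, with $S_W$ stationary.

For the second step, let $\kappa:=(1-\theta)^2/M^4$, and let $g$ be the least integer with $M^5\theta^{g-1}\le\kappa$. Put
\[
\delta:=\begin{cases}1/M,&a>1,\\ 1/(MR),&a=1,\end{cases}
\qquad\delta_k:=\gamma_{a,k}\delta .
\]
Given a schedule $u$, define $u'$ by setting all requests to zero after time $T$. If $b<K$, also \emph{close} the ramps $k>b-g$, that is, set $u'_k\equiv0$. The \emph{protected run} is the run $(u',(\delta_k),\delta)$ started from the densities $\delta_k/v_k$. Denote its densities by $\bar n_k$ and its ramp flows by $\sigma_k$. The closed ramps limit the outflow from the window, and the reserves guarantee passage to the traffic entering from upstream.

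For the third step, close all ramps for a start-up time of order $K+R$. Then divide time into \emph{frames}. Each frame consists of a \emph{clearance} of length $T_0$, with all ramps closed, followed by a \emph{service period} of length $T$. In frame $i$, cut the highway into \emph{blocks} just upstream of every cell $k\equiv i\pmod R$. At the start of the frame, each block chooses a schedule. During the service period it simulates the protected run, using its observed modes and a fresh seed, and issues the commands $\mu_k=\sigma_k$.

\begin{thm}\label{t_main}
Under Assumptions~\ref{a_fd} and \ref{a_bd}, there is $C=C(M,\theta)$ such that, for all $K$ and all $R\ge C$,
\[
(1-C/R)\Lambda\subseteq\Lambda_R\subseteq\Lambda .
\]
More precisely, for $\alpha\in(1-C/R)\Lambda$ each block has a schedule, determined by its own parameters and demands and by $M,\theta,R,\tau$, such that the above policy is $R$-localized and
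\[
\bar Q_k\le CR^3(R+\tau),\qquad k=1,\dots,K .
\]
\end{thm}

The loss in throughput depends neither on $K$ nor on the transition rates. The proof in Appendix~A also shows that stabilizability can be tested locally. If $\alpha\in\Lambda$, then every window has yields arbitrarily close to its own demands. If every block has a yield exceeding its demands by $C/R$ at each ramp, then $\alpha\in\Lambda_R$.

\subsection{Unknown demand and computation}
Adaptation to uncertain demand is listed as future work in \cite{tang21}. To achieve it, give each block $W$ a finite list of schedules, such that every yield is within $1/R$ of a listed one in each coordinate. At the start of a frame, the block chooses a listed schedule maximizing $\sum_{k\in W}q_ky_k$.

\begin{thm}\label{t_adaptive}
Under Assumptions~\ref{a_fd} and \ref{a_bd}, and for $R\ge C$, this single policy stabilizes every $\alpha\in(1-C/R)\Lambda$, with $\bar Q\le CKR^3(R+\tau)$.
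\end{thm}

Each meter reads only modes and queues within $R$ cells. The queues pass information between successive blocks, so this policy need not be $R$-localized.

\begin{thm}\label{t_alg}
Suppose that Assumptions~\ref{a_fd} and \ref{a_bd} hold, and that each of $S_0,\dots,S_K$ has at most $M$ states and transition rates at most $M$. Given $\alpha$, $R\ge C$ and $\tau\ge\tau_R$, an algorithm using $K\exp(\mathrm{poly}(R,\tau))$ arithmetic operations either certifies that $\alpha\notin\Lambda$ or constructs an $R$-localized policy that stabilizes $(1-C/R)\alpha$.
\end{thm}

The algorithm never enumerates the joint modes of the highway, which can be exponentially many in $K$. The two theorems are proved in Appendices~B and C.

\subsection{Queue sizes with speed limits}
The periodic closures above can create long queues. They are unnecessary if the operator can also impose speed limits. As in \cite{como16}, this means that the mainline flows may be chosen freely subject to
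\begin{equation}\label{e_vsl}
0\le f_k\le D_k,\qquad \beta_{k-1}f_{k-1}+r_k\le J_k,
\end{equation}
in place of \eqref{e_f}. Let $F^+$ and $F^-$ be the largest and smallest capacities over all cells and modes, and put
\[
\ell:=\max_k\sum_{j<k}\gamma_{j,k},\qquad
\rho:=\Big(1+\frac{\ell F^+}{RF^-}\Big)^{-1}.
\]

\begin{thm}\label{t_vsl}
Suppose that Assumption~\ref{a_fd} holds, $F^->0$, and speed limits are available. Let the road and ramps start empty and the mode be stationary. For every policy with demand $\alpha$ and queues $q^*$, and every $R\ge1$, there is an $R$-localized policy with demand $\rho\alpha$ such that
\[
\E[q_k(t)]=\rho\,\E[q^*_k(t)]\qquad\text{for all $k$ and $t$.}
\]
Its speed limit in cell $k$ uses only $n_k$, the seed and the history of $S_{[k-R,k+R]}$.
\end{thm}

The proof is in Appendix~D. Unlike Theorem~\ref{t_main}, this result takes a coordinated policy as its input, so only the operation is local and the design is not.

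\section{The value of full coordination}\label{s_lower}

\subsection{Main result}
The share of vehicles that travel $R$ cells is exponentially small in $R$, so one might expect the price of localization to be as small. It is not.

\begin{thm}\label{t_lower}
For every $R\ge2$, there is a highway with $4R+1$ cells and independent capacities, satisfying Assumptions~\ref{a_fd} and \ref{a_bd} with $M=27$ and $\theta=2^{-1/2}$, and a demand $\alpha\in\Lambda$ such that
\[
(1-\varepsilon)\alpha\notin\Lambda_R\qquad\text{for all }0\le\varepsilon\le\frac1{240R}.
\]
This remains true if the localized policy may also use arbitrary causal speed limits.
\end{thm}

Hence the order $1/R$ in Theorems~\ref{t_main} and \ref{t_vsl} cannot be improved. The proof is in Appendix~E.

\subsection{The example}
The cells are $A_{-R},B_{-R},\dots,A_{R-1},B_{R-1},A_R$, in this order. All have $l=1$, $v=2$, $w=1$ and $\beta=1/2$. The other parameters are in Table~\ref{tab}. The processes $\zeta_{-R},\dots,\zeta_R$ and $\xi$ are independent and take values $\pm1$. Each $\zeta_i$ flips at a high rate $\lambda$, and $\xi$ flips at a low rate $\eta$; both rates depend on $R$. The local mode of $A_0$ is $(\zeta_0,\xi)$, and there is no common environment.

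\begin{table}[htb]
\centering\small
\caption{Parameters of the example.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Cell & $n^\jam$ & Capacity & $U$ & Base demand $\alpha^0$\\
\midrule
$A_{-R}$ & 27 & $10+8\zeta_{-R}$ & 10 & $19/2$\\
$A_i$, $i\ne-R,0$ & 27 & $10+8\zeta_i$ & 6 & 6\\
$A_0$ & 27 & $10+8\zeta_0$ if $\xi=1$;\ \ $9+7\zeta_0$ if $\xi=-1$ & 6 & 6\\
$B_i$ & 12 & 8 & 7 & $9/4$\\
\bottomrule
\end{tabular}
\end{table}

Cell $B_i$ needs a low density to accept the bursts from $A_i$, and a high density to feed $A_{i+1}$. As a result, the outflows of $A_i$ and $A_{i+1}$, averaged over the fast switching, add up to at most 19. The base demand requires $19/2$ from each, so this constraint must be tight almost all the time. When $\xi=-1$, cell $A_0$ can carry only 9. Its two neighbors of type $A$ must then carry 10, the next two must carry 9, and so on. When $\xi=1$, the whole pattern reverses. A relative slack $\varepsilon$ lets the pattern fade by only $O(\varepsilon)$ per cell.

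\section{Concluding remarks}\label{s_end}
Under our assumptions, a coordination radius of order $1/\varepsilon$ is sufficient, and in the worst case necessary, to obtain a fraction $1-\varepsilon$ of the optimal throughput. The policies are model-based, and we have not optimized the constants in Theorems~\ref{t_main}--\ref{t_alg}, which are large. We have not treated an unmetered mainline entrance, or modes that must be inferred from densities. It also remains open whether a queue guarantee like Theorem~\ref{t_vsl} holds with ramp meters alone.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{t_main}}
We use five lemmas, proved in Appendices~F--J. The first two concern the cell dynamics along any fixed mode path.

\begin{lmm}\label{l_comp}
Let $n,n'$ be Lipschitz density trajectories on a window, with $\dot n=H(t,n;u,d,e)$ and $\dot n'\ge H(t,n';u',d',e')$ almost everywhere. If $u\le u'$, $d\ge d'$, $e\le e'$ and $n(0)\le n'(0)$, then $n\le n'$ at all times.
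\end{lmm}

\begin{lmm}\label{l_drain}
Suppose that the ramps of $[a,b]$ release nothing, $f_b=D_b$, and the inflow to cell $a$ is at most $e$. Let $p_k:=\gamma_{k,b}\theta^{k-b}$ and $Y:=\sum_{k=a}^bp_kl_kn_k$. Then $\dot Y\le p_ae-\kappa Y$.
\end{lmm}
Assumption~\ref{a_bd} gives $M^{k-b}\le p_k\le M\theta^{b-k}$.

Let $\mathcal A_W$ be the closure of the set of yields for $W$. It is compact, and it is convex because schedules can be randomized. Let $\one$ be the vector with entry 1 where $U_k>0$ and 0 elsewhere, and let $c_0:=(1-\theta^2)/M^2$.

\begin{lmm}\label{l_window}
The set $\mathcal A_W$ contains $c_0\one_W$, and it contains $\alpha_W$ for every $\alpha\in\Lambda$.
\end{lmm}

\begin{lmm}\label{l_prot}
The protected run of a schedule $u$ on a window $[a,b]$ of at most $R$ cells has the following properties, pathwise.
\begin{enumerate}
\item[(a)] $J_a(\bar n_a)-\sigma_a\ge\delta$ for all $t\ge0$.
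\item[(b)] If $b<K$, then $D_b(\bar n_b)\le1/M$ for all $t\ge0$.
\item[(c)] If ramp $k$ is not closed, then $\int_0^T\sigma_k\,dt\ge\int_0^Tu_k\,dt-3\delta_kT$.
\end{enumerate}
\end{lmm}

\begin{lmm}\label{l_glue}
If $C_0$ is large enough, then the actual highway satisfies $\mu_k\le J_k(n_k)$ at all times, for every initial state and every choice of schedules.
\end{lmm}

By Lemma~\ref{l_glue}, $q_k$ is a fluid queue with arrival rate $\alpha_k$ and service rate $\mu_k$. If each block always uses the same schedule, then $\mu_k$, and hence $r_k$, depends only on the seeds and on the modes of blocks containing $k$. The policy is then $R$-localized.

A \emph{cycle} consists of $R$ consecutive frames and has length $P:=(R+1)T$. Fix a cycle and let $\mathcal F$ be the history at its start. Let $Z_k$ be the integral of $\mu_k$ over the cycle. Let $y^i_k$ be the yield at ramp $k$ of the schedule chosen in the $i$th frame. We bound the three ways in which the expected service can fall short of $T\sum_iy^i_k$.

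First, each service period starts at least $\tau_R$ after its schedule is chosen. The deviation of $S_W$ from stationarity therefore costs at most $MT/R$ per frame. Second, each possible cut occurs once per cycle. Ramp $k$ is thus closed in at most $g$ service periods, at a cost of at most $MT$ each. Third, consider the loss $3\delta_kT$ in Lemma~\ref{l_prot}(c). It is at most $3T/R$ when the block starts at $a=1$. It is at most $3T\theta^{2(k-a)}$ when $a>1$, and each such $a$ occurs at most once. Therefore
\[
\E[Z_k\mid\mathcal F]\ge T\sum_{i=1}^R\E[y_k^i\mid\mathcal F]-C_2T,\qquad
C_2:=(g+1)M+3+\frac3{1-\theta^2}.
\]
Put $C_1:=C_2+M+1$. Since $\alpha_k\le M$, we obtain
\begin{equation}\label{e_service}
\E[Z_k-\alpha_kP\mid\mathcal F]\ge T+T\sum_{i=1}^R\E\big[y^i_k-\alpha_k-C_1/R\mid\mathcal F\big].
\end{equation}

Let $q_k$ and $q_k^+$ be the queue at the start and end of the cycle. If the queue never empties, then $q_k^+=q_k-Z_k+\alpha_kP$. Otherwise $q_k^+\le\alpha_kP$. In both cases $q_k^+\le(q_k-Z_k)_++\alpha_kP$. As $Z_k$ and $\alpha_kP$ lie in $[0,MP]$,
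\begin{equation}\label{e_square}
(q_k^+)^2\le q_k^2-2q_k(Z_k-\alpha_kP)+2M^2P^2 .
\end{equation}
Suppose that every block $W$ uses a schedule whose yield satisfies
\begin{equation}\label{e_suff}
y\ge\alpha_W+(C_1/R)\one_W .
\end{equation}
Then \eqref{e_service} and \eqref{e_square} give $\E[(q_k^+)^2-q_k^2]\le-2T\,\E[q_k]+2M^2P^2$. Summing over cycles bounds the long-run mean of $q_k$ at the starts of cycles by $M^2P^2/T$. Within a cycle the queue changes by at most $MP$. Hence
\[
\bar Q_k\le M^2P^2/T+MP\le CR^3(R+\tau).
\]

Finally, take $C\ge(C_1+2)/c_0$, and let $\alpha=(1-C/R)\alpha^*$ with $\alpha^*\in\Lambda$. By Lemma~\ref{l_window} and convexity, $\mathcal A_W$ contains $(1-C/R)\alpha^*_W+(C/R)c_0\one_W$. Thus
\begin{equation}\label{e_margin}
\text{some }y\in\mathcal A_W\text{ satisfies }y\ge\alpha_W+\frac{C_1+2}R\one_W .
\end{equation}
Some schedule for $W$ therefore satisfies \eqref{e_suff}. \qed

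\subsection{Proof of Theorem~\ref{t_adaptive}}
By \eqref{e_margin}, each list contains a schedule satisfying \eqref{e_suff}. Let $q^i$ be the queue vector at the start of the $i$th frame of a cycle. The maximization gives
\[
\sum_{k:U_k>0}q_k^i\,(y_k^i-\alpha_k-C_1/R)\ge0 .
\]
Each bracket has absolute value at most $M$, and $|q_k^i-q_k|\le MP$. Multiply \eqref{e_service} by $q_k$, sum over $k$, and use $RT\le P$. This gives
\[
\sum_kq_k\,\E[Z_k-\alpha_kP\mid\mathcal F]\ge T\sum_kq_k-KM^2P^2 .
\]
By \eqref{e_square}, the expected change of $\sum_kq_k^2$ over a cycle is at most $-2T\sum_k\E[q_k]+4KM^2P^2$. Summing over cycles gives $\bar Q\le2KM^2P^2/T+KMP$. \qed

\subsection{Proof of Theorem~\ref{t_alg}}
There are at most $K+R$ distinct blocks. For each of them we approximate $\mathcal A_W$ by the feasible set of a linear program. Below, $L$ denotes quantities bounded by a polynomial in $R$ and $\tau$.

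Let $x=(n,z)$, where $z$ is the vector of cumulative ramp flows in the run $(u,0,0)$. Then $\dot x=G(S_W,x,u)$ and $x(0)=0$. Extend $G$ to all $x$ by projecting $n$ onto its box. The field $G$ is bounded by $L$ and is $L$-Lipschitz in $(x,u)$. For a step $\Delta=T/N\le1$, consider the recursion
\[
\hat x_{i+1}=\big[\hat x_i+\Delta G(S_W(i\Delta),\hat x_i,\hat u_i)\big],\qquad\hat x_0=0 .
\]
Here the brackets round each coordinate to the nearest multiple of $\Delta^2$, and $\hat u_i$ lies in a $\Delta$-net of the requests. This is a finite-horizon Markov decision process with $(L/\Delta)^{O(R)}$ states and actions. The attainable values of $\E[\hat z_N]/T$ form a polytope $\mathcal P_W$. It is a linear image of the set of occupation measures, and every occupation measure defines a randomized Markov policy \cite{altman99}. We compare $\mathcal P_W$ with $\mathcal A_W$ through the error $e_i:=\hat x_i-x(i\Delta)$.

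Given a policy for the recursion, request $\hat u_i$ throughout $[i\Delta,(i+1)\Delta)$. The mode jumps during a step with probability at most $L\Delta$, and a jump adds an error of at most $L\Delta$. Hence
\[
\E|e_{i+1}|\le(1+L\Delta)\E|e_i|+L\Delta^2 .
\]

Conversely, given a schedule $u$, choose $\hat u_i$ to minimize $e_i\cdot G(S_W(i\Delta),\hat x_i,\cdot)$ over the net. This is the extremal shift rule of \cite{krasovskii88}. It is causal, so its occupation measure is feasible. Note that $|e_i|\le L$. If the mode stays at $s$ during the step, then for every $t$ in the step
\[
e_i\cdot G(s,\hat x_i,\hat u_i)\le e_i\cdot G(s,\hat x_i,u(t))+L\Delta
\le e_i\cdot G(s,x(t),u(t))+L|e_i|^2+L\Delta .
\]
Expanding $|e_{i+1}|^2$ and treating jumps as before gives
\[
\E|e_{i+1}|^2\le(1+L\Delta)\E|e_i|^2+L\Delta^2 .
\]

In both directions, $\E|e_N|\le\exp(L)\sqrt\Delta$. With $\Delta=\exp(-\mathrm{poly}(R,\tau))$, the Hausdorff distance between $\mathcal P_W$ and $\mathcal A_W$ is therefore at most $1/(2R)$.

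For each block, test by linear programming whether $\mathcal P_W$ has a point
\[
y\ge(1-C/R)\alpha_W+\frac{C_1+1}R\one_W .
\]
If $\alpha\in\Lambda$, all tests succeed, by \eqref{e_margin} applied to the demand $(1-C/R)\alpha$. If all tests succeed, the resulting schedules satisfy \eqref{e_suff} for that demand. Both implications have slack $1/(2R)$, which allows the transition probabilities and $\alpha$ to be rounded to $L$ bits. Each linear program then has size $\exp(\mathrm{poly}(R,\tau))$. \qed

\subsection{Proof of Theorem~\ref{t_vsl}}
Consider the windows $[j,j+R-1]\cap[1,K]$ for $j=2-R,\dots,K$, counted with multiplicity. Each cell lies in exactly $R$ of them, and each $b<K$ is the last cell of exactly one.

Each window $W=[a,b]$ simulates the given policy on a copy of the whole highway, using the observed $S_W$. It generates the other local modes from its seed, starting from their stationary law conditioned on $S_W(0)$. The copy $(r^*,f^*,n^*,q^*)$ has the same law as the original closed loop.

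Within the copy, we follow the vehicles that enter in $W$ and let them travel freely once they leave it. Formally, let $n^W$ solve \eqref{e_n} from zero with
\[
r_k^W:=\begin{cases}r_k^*,&k\in W,\\0,&k\notin W,\end{cases}\qquad
f_k^W:=\begin{cases}(f_k^*/n_k^*)\,n_k^W,&k\le b,\\ v_kn_k^W,&k>b,\end{cases}
\]
where $0/0:=0$. This is a positive linear system, and $f_k^W\le v_kn_k^W$ for all $k$. It vanishes upstream of $W$. On cells $k\le b$, the difference $n^*-n^W$ solves the same system with nonnegative inputs. Hence $n_k^W\le n_k^*$ and $f_k^W\le f_k^*$ on $W$. For $k>b$, induction on $k$ shows that both the inflow and the outflow $v_kn_k^W$ of cell $k$ are at most $\gamma_{b,k}F^+$.

Define $(r,f,n):=(\rho/R)\sum_W(r^W,f^W,n^W)$. Then \eqref{e_n} holds, $0\le r_k\le U_k$ and $0\le f_k\le v_kn_k$. Moreover,
\begin{align*}
f_k&\le\frac\rho R\big(RF_k+\ell F^+\big)\le F_k,\\
\beta_{k-1}f_{k-1}+r_k+w_kn_k&\le\frac\rho R\big(Rw_kn_k^\jam+\ell F^+(1+w_k/v_k)\big)\le w_kn_k^\jam .
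\end{align*}
The last step uses $F^-(1+w_k/v_k)\le w_kn_k^\jam$, which follows from Assumption~\ref{a_fd}. Thus \eqref{e_vsl} holds. Under demand $\rho\alpha$, the queue $q_k$ is $\rho/R$ times the sum of $R$ copies of $q_k^*$. It is nonnegative and has the stated mean.

The flow $r_k$ involves only windows containing $k$. Let $\hat f_k$ and $\hat n_k$ be the contributions of these windows to $f_k$ and $n_k$. Then $f_k=\hat f_k+v_k(n_k-\hat n_k)$, which is a local feedback law. \qed

\subsection{Proof of Theorem~\ref{t_lower}}
The assumptions are immediate from Table~\ref{tab}. Put $\varepsilon_0:=1/(240R)$ and $\alpha:=(1-\varepsilon_0)\alpha^0$. We will choose $\eta\le\varepsilon_0/54$ and $\lambda\ge12/\varepsilon_0$. Write $x_i$ for the outflow of $A_i$ and $m_i$ for the density of $B_i$.

\paragraph{A coordinated policy stabilizes $\alpha$.}
Let $\bar x_i:=(19+(-1)^i\xi)/2\in\{9,10\}$, and consider the requests
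\begin{equation}\label{e_req}
u_{A_{-R}}=\bar x_{-R},\qquad u_{A_i}=6\quad(i>-R),\qquad
u_{B_i}=(1-\zeta_i)\big(26-\tfrac52\bar x_i\big).
\end{equation}
They respect the ramp capacities and have stationary mean $\alpha^0$.

For fixed $\xi$, let $n^\circ$ be the state with density $\bar x_i-1$ in $A_i$ and $13-\bar x_i$ in $B_i$. At $n^\circ$ we have $J_{A_i}\ge18$ and $J_{B_i}=\bar x_i-1\ge8$, so no request is blocked. Cell $A_i$ discharges $2\bar x_i-2$ if $\zeta_i=1$ and $2$ if $\zeta_i=-1$, which averages to $\bar x_i$. Cell $B_i$ discharges $26-2\bar x_i$, which equals its average inflow. Cell $A_{i+1}$ receives $19-\bar x_i=\bar x_{i+1}$. Hence each coordinate of the vector field at $n^\circ$ is a bounded multiple of some $\zeta_i$. By Gronwall's inequality, a run started at $n^\circ$ stays within
\[
\omega:=C\exp(CT_1)\max_i\sup_{0\le s\le t\le T_1}\Big|\int_s^t\zeta_i\Big|
\]
of $n^\circ$ on any subinterval of $[0,T_1]$ on which $\xi$ is constant. For fixed $T_1$, we have $\E[\omega]\to0$ as $\lambda\to\infty$.

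By Lemma~\ref{l_drain}, there is a time $t_1$, independent of $\eta$ and $\lambda$, such that closing all ramps for $t_1$ brings every density below 3. The state is then below $n^\circ$ for both values of $\xi$.

On an interval of length $T_1$, simulate the whole highway from the completely jammed state. Use the requests \eqref{e_req}, except that all ramps close for a time $t_1$ at the start and after each flip of $\xi$. By Lemma~\ref{l_comp}, the simulated densities are at most $n^\circ+\omega$ outside these closures. Each request is then blocked by at most $\omega$. From every initial mode, the simulated ramp flows $\sigma_k$ therefore satisfy
\[
\frac1{T_1}\E\int_0^{T_1}\sigma_k\,dt\ge\alpha_k^0-C\Big(t_1\eta+\frac{t_1+1/\eta+1/\lambda}{T_1}\Big)-\E[\omega].
\]
The terms in $t_1$ account for the closures, and those in $1/\eta$ and $1/\lambda$ for the initial mode. Choose $\eta$ small, then $T_1$ large, then $\lambda$ large, so that the right side is at least $(1-\varepsilon_0/2)\alpha^0_k$.

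Repeat this simulation on consecutive intervals and use $\sigma$ as the command. By Lemma~\ref{l_comp}, the actual densities stay below the simulated ones, so the commands are never blocked. The expected service in each interval exceeds the arrivals by a fixed amount. The drift inequality \eqref{e_square}, with $T_1$ in place of $P$, shows that $\alpha\in\Lambda$.

\paragraph{Every stabilizing policy responds to $\xi$ at all ramps $B_i$.}
Write $(1-\varepsilon)\alpha=(1-\varepsilon')\alpha^0$, where $0\le\varepsilon'\le2\varepsilon_0$. Take a policy that stabilizes this demand, and start it from the empty state and the stationary mode. We use only \eqref{e_q}, \eqref{e_n} and \eqref{e_vsl}, so speed limits are allowed.

Choose times $t_j\to\infty$ along which $\E[q(t_j)]/t_j\to0$ and the finitely many averages $\av X:=\lim_jt_j^{-1}\E\int_0^{t_j}X\,dt$ used below exist. Then $\av{\dot n_k}=0$ and $\av{r_k}=(1-\varepsilon')\alpha_k^0$. By \eqref{e_n}, $\av{x_i}=\frac{19}2(1-\varepsilon')$ for all $i$.

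The functions $\chi=\xi,\zeta_i,\xi\zeta_i$ are eigenfunctions of the mode generator. Their eigenvalues are $-\nu$ with $\nu=2\eta,2\lambda,2\eta+2\lambda$, respectively. Dynkin's formula for $\chi n_k$ gives $\av{\chi\dot n_k}=\nu\av{\chi n_k}$. Since $n_k\le27$ and $|\dot m_i|\le12$,
\begin{equation}\label{e_dynkin}
|\av{\xi\dot n_k}|\le54\eta\le\varepsilon_0,\qquad
|\av{\zeta_im_i}|+|\av{\xi\zeta_im_i}|\le12/\lambda\le\varepsilon_0 .
\end{equation}

If $\zeta_i=-1$, then $x_i\le2$. If $\zeta_i=1$, then $x_i\le2J_{B_i}=24-2m_i$. Thus $x_i\le13-m_i+\zeta_i(11-m_i)$. The outflow of $B_i$ is at most $2m_i$, so $x_{i+1}\le m_i+6-\dot n_{A_{i+1}}$. Adding the two bounds gives
\[
x_i+x_{i+1}\le19+\zeta_i(11-m_i)-\dot n_{A_{i+1}} .
\]
Multiply by $1\pm\xi\ge0$, average, and use \eqref{e_dynkin}. With $z_i:=\av{\xi x_i}$, we get
\[
|z_i+z_{i+1}|\le19\varepsilon'+2\varepsilon_0\le40\varepsilon_0 .
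\]
Averaging $(1-\xi)x_0\le(1-\xi)(9+7\zeta_0)$ gives $z_0\ge\frac12-19\varepsilon_0$. Hence, for all $|i|\le R$,
\[
(-1)^iz_i\ge\tfrac12-(19+40R)\varepsilon_0\ge\tfrac14 .
\]

Conservation in $B_i$ and $A_{i+1}$ gives
\[
x_{i+1}-\tfrac14x_i=\tfrac12r_{B_i}+r_{A_{i+1}}-\tfrac12\dot m_i-\dot n_{A_{i+1}} .
\]
Multiply by $\xi$ and average. The left side has absolute value at least $5/16$, because $z_i$ and $z_{i+1}$ have opposite signs. Also $|\av{\xi r_{A_{i+1}}}|\le\av{6-r_{A_{i+1}}}\le12\varepsilon_0$. By \eqref{e_dynkin},
\[
|\av{\xi r_{B_i}}|\ge2\big(\tfrac5{16}-14\varepsilon_0\big)>\tfrac12,\qquad-R\le i<R .
\]
The cells $B_{-R}$ and $B_{R-1}$ are at distance $2R-1>R$ from $A_0$. Under an $R$-localized policy their ramp flows are independent of $\xi$, so these averages vanish. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{l_comp}}
The total inflow to cell $k$ is $\min\{\beta_{k-1}D_{k-1}+r_k,J_k\}$, with $e$ in place of $\beta_{k-1}D_{k-1}$ for $k=a$. The outflow is given by \eqref{e_f}, and $J_{k+1}-r_{k+1}$ is a nondecreasing function of $J_{k+1}$. Hence $H_k$ is nondecreasing in $n_j$ for $j\ne k$. It is also nondecreasing in $u$ and $e$, and nonincreasing in $d$.

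Let $z:=(n-n')_+$ and $H(\cdot):=H(t,\cdot\,;u,d,e)$. Where $z_k>0$,
\[
\dot z_k\le H_k(n)-H_k(n')\le H_k(n'+z)-H_k(n')\le C\textstyle\sum_jz_j .
\]
Gronwall's inequality gives $z\equiv0$. \qed

\subsection{Proof of Lemma~\ref{l_drain}}
Since $\beta_kp_{k+1}=\theta p_k$, equation \eqref{e_n} gives
\[
\dot Y\le p_ae-(1-\theta)\sum_{k=a}^bp_kf_k .
\]
Fix a time. Let $j$ be the largest index in $[a,b]$ with $f_j\ge1/M$, or $j=a-1$ if there is none. We claim that $f_k=v_kn_k$ for $j<k\le b$, and use downward induction. For $k=b$, this follows from $f_b=D_b<1/M\le F_b$. If it holds for $k+1$, then $v_{k+1}n_{k+1}<1/M$, so $J_{k+1}\ge1/M$ by \eqref{e_fd}. As $f_k<1/M$, the minimum in \eqref{e_f} must be $v_kn_k$.

Hence $l_kn_k\le M^2f_k$ for $k>j$. If $j\ge a$, the remaining cells satisfy
\[
\sum_{k\le j}p_kl_kn_k\le M^2p_j\sum_{k\le j}\gamma_{k,j}\theta^{k-j}
\le\frac{M^3p_j}{1-\theta}\le\frac{M^4}{1-\theta}p_jf_j .
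\]
Thus $Y\le M^4(1-\theta)^{-1}\sum_kp_kf_k$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{l_window}}
Under the constant request $c_0\one_W$, the steady flows are at most $c_0M/(1-\theta^2)=1/M$. By \eqref{e_fd}, the corresponding free-flow state is an equilibrium in every mode, and no request is blocked there. The run from the empty road stays below this state by Lemma~\ref{l_comp}. So $c_0\one_W$ is a yield.

Now take a policy that stabilizes $\alpha$, started from the empty state and the stationary mode. For an integer $i\ge0$, put $u(t):=r_W(iT+t)$. The actual densities on $W$ satisfy $\dot n\ge H(t,n;u,0,0)$, because the mainline inflow is nonnegative and $f_b\le D_b$. By Lemma~\ref{l_comp}, the run $(u,0,0)$ from the empty road has lower densities, and so it satisfies $u_k\le J_k$.

The window can reproduce the joint law of $u$ and $S_W$ using only its own modes and a seed. It first samples the seed of the policy and the path of $S$ on $[0,iT]$, conditioned on $S_W(iT)$ being the mode that it currently observes. It then continues the simulation with the observed $S_W$, generating the other local modes from the observed $S_0$ and fresh randomness. This gives the correct law, because the future of $S_W$ depends on the past of $S$ only through the present value of $S_W$.

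We obtain a schedule with yield $\alpha_W-\E[q_W((i+1)T)-q_W(iT)]/T$. Averaging over $0\le i<N$ shows that $\alpha_W-\E[q_W(NT)]/(NT)\in\mathcal A_W$. Since the policy is stabilizing and $q$ is Lipschitz in time, $\E[q(NT)]$ is bounded along a subsequence. Hence $\alpha_W\in\mathcal A_W$. \qed

\subsection{Proof of Lemma~\ref{l_prot}}
(a) We show by downward induction on $k$ that $J_k(\bar n_k)\ge\delta_k$ at all times. This implies $J_k-\sigma_k\ge\delta_k$. The inequality holds at time zero by \eqref{e_fd}. Whenever $J_k<\delta_k$, we have $D_k=F_k\ge\delta_k$ by \eqref{e_fd}. If $k<b$, we also have $(J_{k+1}-\sigma_{k+1})/\beta_k\ge\delta_k$ by induction. The outflow is then at least $\delta_k$, while the inflow is at most $J_k<\delta_k$. So $J_k$ increases whenever it is below $\delta_k$, and it cannot fall below this value.

(b) If the window has at most $g$ cells, all its ramps are closed. The initial state is then an equilibrium, with $D_b=\delta_b\le1/M$. Otherwise, apply Lemma~\ref{l_drain} to the last $g$ cells with $e=M$. This gives $\dot Y\le M^2\theta^{g-1}-\kappa Y$. Since $b-a\ge g$,
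\[
Y(0)\le M^2\delta\,\gamma_{a,b}\sum_{i=0}^{g-1}\theta^{-i}\le\frac{M^2\theta^g}{1-\theta}\le\frac{M^2\theta^{g-1}}\kappa .
\]
Hence $Y\le M^2\theta^{g-1}/\kappa$ at all times. By the choice of $g$, $D_b\le v_b\bar n_b\le M^2Y\le1/M$.

(c) Let $n$ be the run $(u,0,0)$ and $\tilde n$ the run $(u',(\delta_k),0)$, both from the empty road. Denote the ramp flows of the latter by $\tilde r$. Lemma~\ref{l_comp} gives $\tilde n\le n$ and $\tilde n\le\bar n$. By the first inequality, $J_k(\tilde n_k)\ge u_k$. So $\tilde r_k\ge u_k-\delta_k$ on $[0,T]$ at every ramp that is not closed. By the second, $\sigma_k\le\tilde r_k$ for all $k$, and $D_b(\bar n_b)\ge D_b(\tilde n_b)$.

Consider $X:=\sum_{k=a}^bl_k(\bar n_k-\tilde n_k)/\gamma_{a,k}\ge0$. The internal flows cancel in $\dot X$, and we obtain
\[
\dot X\le\delta-\sum_{k=a}^b\frac{\tilde r_k-\sigma_k}{\gamma_{a,k}},\qquad
X(0)=\delta\sum_{k=a}^b\frac{l_k}{v_k}\le\delta M^2R\le\delta T .
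\]
All terms $\tilde r_k-\sigma_k$ are nonnegative, and $X(T)\ge0$. Hence $\int_0^T(\tilde r_k-\sigma_k)\,dt\le2\gamma_{a,k}\delta T=2\delta_kT$ for each $k$. Together with $\tilde r_k\ge u_k-\delta_k$, this proves (c). \qed

\subsection{Proof of Lemma~\ref{l_glue}}
Call the road \emph{light} if $v_kn_k\le M^{-R}/R$ for all $k$. Lemma~\ref{l_drain}, applied to $[1,K]$ with $e=0$, shows that the road is light after any closure lasting at least $C(K+R)$. So it is light when the first service period starts.

Suppose that the road is light at the start of a service period. Concatenate the protected runs of all blocks into one trajectory $\bar n$, and continue them through the next clearance. Since $\delta_k\ge M^{-R}/R$, we have $n\le\bar n$ initially. At a cut between cells $b$ and $b+1$, Lemma~\ref{l_prot}(a) and (b) give
\begin{equation}\label{e_cut}
\beta_bD_b(\bar n_b)\le1/M\le J_{b+1}(\bar n_{b+1})-\sigma_{b+1}.
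\end{equation}
Consider the vector field of the whole highway at $\bar n$, with requests $\sigma$. By \eqref{e_cut}, cell $b$ discharges $D_b$, as in its protected run. Cell $b+1$ receives a mainline flow of at most $1/M$, while its protected run receives exactly $1/M$. Cell 1 receives no mainline flow. Hence $\dot{\bar n}\ge H(t,\bar n;\sigma,0,0)$ on $[1,K]$.

The actual densities form the run $(r,0,0)$ with $r\le\sigma$. By Lemma~\ref{l_comp}, $n\le\bar n$ until the next service period starts. Therefore $\mu_k=\sigma_k\le J_k(\bar n_k)\le J_k(n_k)$.

It remains to show that the road becomes light again. By \eqref{e_cut}, $n\le\bar n$ and $r\le\sigma$, the actual flow satisfies $f_b=D_b$ at the last cell $b$ of every block. During the clearance, Lemma~\ref{l_drain} thus applies to $[1,b]$ with $e=0$, and initially $Y\le M^3/(1-\theta)$. At the end of the clearance, each cell $k$ of that block satisfies
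\[
v_kn_k\le\frac{M^2Y}{p_k}\le\frac{M^{R+4}}{1-\theta}\exp(-\kappa C_0R).
\]
This is at most $M^{-R}/R$ if $C_0$ is large enough. Induction over the frames completes the proof. \qed

\end{document}
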